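\documentclass{article}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newcommand{\Norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\def\fO{{\mathcal{O}}}
\def\sB{{\mathbb{B}}}
\def\BE{{\mathbb{E}}}
\def\BR{{\mathbb{R}}}
\def\BS{{\mathbb{S}}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Analysis of Zeroth-Order Nonconvex Nonsmooth\\ Optimization with Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the minimization of a Lipschitz function on $\BR^d$ from noisy function values, when the noise has only a $p$th moment, $p\in(1,2]$.
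Liu and Luo showed that their ZOCOON algorithm reaches a $(\delta,\epsilon)$-Goldstein stationary point after $\fO(d^{\frac{p}{2(p-1)}}\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ evaluations.
We give a short, self-contained proof of their main theorem, for the same algorithm and parameters and with a slightly smaller bound.
The usual analysis compares the steps with a direction chosen in hindsight.
We compare them with Goldstein's descent direction, which is determined before the noise is drawn, so the norm of the accumulated noise never has to be estimated.
The same inequalities give the high-probability bound through a scalar Chernoff argument.
That bound is false as originally stated for a uniformly sampled output, and we prove it for an output selected at no extra oracle cost.
\end{abstract}

\section{Introduction}
We study the stochastic problem
\begin{equation}\label{obj}
    \min_{x\in\BR^d} f(x)=\BE_{\xi}[F(x;\xi)],
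\end{equation}
where each $F(\cdot;\xi)$ is $L(\xi)$-Lipschitz and need not be convex or smooth.
An algorithm sees only values of $F$, and the noise may be heavy-tailed: all that is known is $\BE[L(\xi)^p]\le L^p$ for some $p\in(1,2]$.

\citet{liuluo} solve this problem with ZOCOON, an online-to-nonconvex conversion \citep{cutkosky2023} driven by a clipped two-point gradient estimator.
Their analysis in expectation splits the change of the objective into five sums and imports lemmas on smoothing, on the estimator, on clipping and on regret.
Their analysis in high probability quotes the convergence theorem of \citet{liu2024high} as a black box.

In the standard analysis of the conversion, the steps of a round are compared with the normalized sum of the gradients met in that round.
This comparator depends on the noise of the whole round, so one must also bound the norm of a vector-valued martingale.
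In expectation this takes an additional moment estimate, and in high probability it takes dimension-free vector concentration.

Our observation is that hindsight is unnecessary.
If a compact convex set has distance $\gamma>0$ from the origin, then \emph{every} one of its points has inner product at least $\gamma$ with the direction of its shortest point.
We apply this to the convex hull of all gradients that the algorithm could meet in the next half round.
That set is determined in advance, and hence so is the comparator.
The main theorem then follows by expanding one square and taking expectations, as for stochastic gradient descent on a convex function.
Two smaller shortcuts help: one quantity controls both the bias and the variance of clipping, and the factor $\sqrt d$ comes from integrating along a great circle.
Table~\ref{tbl:compare} compares the two proofs.
Ours quotes only textbook facts about Lipschitz functions and convex sets.

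\begin{table}[t]
\caption{Ingredients of the two analyses of ZOCOON. Everything in the last column is proved in this paper.}
\label{tbl:compare}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Step & \citet{liuluo} & This paper\\
\midrule
Comparator & chosen in hindsight & fixed in advance (Lemma~\ref{lem:comparator})\\\addlinespace
Estimator and clipping & lemmas quoted from \citep{kornilov2023,liu2024high} & one estimate (Lemma~\ref{lem:estimator})\\\addlinespace
Bound in expectation & five sums and a quoted regret bound & one expanded square (Lemma~\ref{lem:round})\\\addlinespace
Bound in high probability & theorem quoted from \citep{liu2024high} & Lemma~\ref{lem:round} and a scalar Chernoff bound\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Paper Organization}
Section~\ref{sec:related} reviews earlier work and the ideas we borrow from it.
Section~\ref{sec:prelim} fixes the setting.
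Section~\ref{sec:method} states both guarantees and proves the main theorem in full, and Section~\ref{sec:conclusion} concludes.
The appendix treats the high-probability guarantee.

\section{Related Work}\label{sec:related}

\citet{goldstein1977} showed that the shortest element of the $\delta$-subdifferential gives a descent direction.
\citet{zhang2020} turned this into finite-time guarantees, and later algorithms continue to approximate that element \citep{padmanabhan2026}.
It also appears in the analysis of direct search by \citet{palmieri2026}.
For stochastic gradients, \citet{cutkosky2023} obtained the optimal rate by letting online gradient descent \citep{zinkevich2003} choose the steps.
We keep their random-interpolation identity and Zinkevich's one-step inequality.
Recent composite and constrained versions of the conversion \citep{li2026,buzaglo2026} build anchor points into the algorithm, whereas our anchors occur only in the proof.
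We have not seen Goldstein's direction used as the comparator of the online learner.

In the zeroth-order setting, \citet{lin2022} related ball smoothing to Goldstein stationarity, and \citet{kornowski2024} combined it with the conversion to get linear dependence on $d$ for $p=2$.
Spending half of the radius $\delta$ on smoothing is the idea of the latter paper.
Moments of the two-point estimator are usually bounded by concentration of measure on the sphere \citep{shamir2017,kornilov2023} or by the spherical Poincar\'e inequality (see, e.g., \citep{dorn2026}).
We use the more elementary rotation argument of Maurey and Pisier \citep{pisier1986}.

For heavy tails, \citet{liu2024high} analyzed the clipped conversion with a first-order oracle.
\citet{liu2025online} showed that clipping can be dropped if a bound in expectation suffices.
This argument and, for $p=2$, that of \citet{li2026} are the shortest related analyses we know.
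Both concern other algorithms, hold in expectation, and bound the norm of the summed noise in addition to the regret.
Choosing the output by a computed score goes back at least to \citet{ghadimi2013}, who draw fresh samples for the purpose.

\section{Preliminaries}\label{sec:prelim}

We use two of the three assumptions of \citep{liuluo}.
The third, that $f$ is well-behaved along segments, is not needed.

\begin{assumption}\label{asm:Lip}
Each $F(\cdot;\xi)$ is $L(\xi)$-Lipschitz, and $\BE[L(\xi)^p]\le L^p$ for some $L>0$ and $p\in(1,2]$.
\end{assumption}

\begin{assumption}\label{asm:lower}
The initial point satisfies $f(x_0)-\inf f\le\Delta<\infty$.
\end{assumption}

In particular, $f$ is $L$-Lipschitz.
We write $\sB(x,r)$ for the closed Euclidean ball, $\BS^{d-1}$ for the unit sphere, and $\partial f$ for the Clarke subdifferential.

\begin{definition}[\citep{goldstein1977,zhang2020}]
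Let $\partial_\delta f(x)={\rm conv}\bigcup_{y\in\sB(x,\delta)}\partial f(y)$ and $\Norm{\nabla f(x)}_\delta=\min\{\Norm{g}:g\in\partial_\delta f(x)\}$.
The point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\Norm{\nabla f(x)}_\delta\le\epsilon$.
\end{definition}

The set $\partial_\delta f(x)$ is a compact convex subset of $\sB(0,L)$, and it contains $\nabla f(y)$ for every point of differentiability $y\in\sB(x,\delta)$ \citep[Chapter~2]{clarke1990}.
We also need the standard properties of ball smoothing \citep{flaxman2005,lin2022}.

\begin{lemma}\label{lem:smooth}
Let $b$ be uniform on $\sB(0,1)$, let $e$ be uniform on $\BS^{d-1}$, and put $f_\rho(x)=\BE[f(x+\rho b)]$ for $\rho>0$.
Then $|f_\rho-f|\le\rho L$, the function $f_\rho$ is continuously differentiable, and
\[
\nabla f_\rho(x)=\frac d\rho\,\BE[f(x+\rho e)e]\in\partial_\rho f(x).
\]
\end{lemma}
\begin{proof}
The first claim is the Lipschitz property.
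By Rademacher's theorem and dominated convergence, the vector of partial derivatives of $f_\rho$ is $\BE[\nabla f(x+\rho b)]$, an average of points of $\partial_\rho f(x)$.
The divergence theorem turns it into the displayed expression, which is continuous in $x$.
\end{proof}

\section{Methodology}\label{sec:method}

\subsection{The Algorithm and Main Results}

Algorithm~\ref{alg} is ZOCOON with the choices of \citep{liuluo} for the smoothing radius, the step radius and the step size filled in.
Here $\Pi_r$ is the projection onto $\sB(0,r)$, so $\Pi_\tau$ is clipping at level $\tau$.
Round $k$ consists of the iterations in $I_k=\{(k-1)T+1,\dots,kT\}$.

\begin{algorithm}[ht]
\caption{ZOCOON \citep{liuluo}}\label{alg}
\textbf{Input}: point $x_0$, radius $\delta>0$, number of rounds $K$, round length $T$, clipping level $\tau$
\begin{algorithmic}[1]
\STATE $\delta'=\delta/2$, \ $D=\delta/(2T)$, \ $\Delta_1=0$.
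\FOR{$n=1,\dots,KT$}
\STATE Draw $s_n\sim{\rm Unif}[0,1]$, $e_n\sim{\rm Unif}(\BS^{d-1})$ and $\xi_n$, independently.
\STATE $x_n=x_{n-1}+\Delta_n$ and $w_n=x_{n-1}+s_n\Delta_n$.
\STATE $g_n=\frac{d}{2\delta'}\big(F(w_n+\delta'e_n;\xi_n)-F(w_n-\delta'e_n;\xi_n)\big)e_n$.
\STATE $\hat g_n=\Pi_\tau(g_n)$ and $\Delta_{n+1}=\Pi_D\big(\Delta_n-\frac D\tau\hat g_n\big)$.
\ENDFOR
\STATE \textbf{Return:} $w_{\rm out}=\bar w^k\coloneqq\frac1T\sum_{n\in I_k}w_n$ for a uniformly random $k\in\{1,\dots,K\}$.
\end{algorithmic}
\end{algorithm}

Throughout, we abbreviate
\[
\Gamma=\Delta+\delta L,\qquad G=L(d^{\frac p2}+1)^{\frac1p},\qquad \alpha=\frac{p-1}{p}\le\frac12,\qquad \theta=\frac{p-1}{2p-1}\le\frac13.
\]
Given an iteration budget $M\ge2$ and a scale $C\ge L$, the schedule of \citep{liuluo}, with $M/2$ rounded to an integer, is
\begin{equation}\label{eq:schedule}
T_*=\left(\frac{\delta MC}{2\Gamma}\right)^{\frac{p}{2p-1}},\qquad T=\min\big(\lceil T_*\rceil,\lfloor M/2\rfloor\big),\qquad K=\lfloor M/T\rfloor.
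\end{equation}
The main theorem is the following.

\begin{theorem}\label{thm:expect}
Let Assumptions~\ref{asm:Lip} and~\ref{asm:lower} hold.
Run Algorithm~\ref{alg} with schedule~(\ref{eq:schedule}) for $C=G$, and with $\tau=GT^{1/p}$. Then
\[
\BE\big[\Norm{\nabla f(w_{\rm out})}_\delta\big]\le\max\left(16\,G^{1-\theta}\Big(\frac{\Gamma}{\delta M}\Big)^{\theta},\ \frac{16\,G}{M^{\alpha}}\right).
\]
\end{theorem}

This implies Theorem~1 of \citep{liuluo}, which has $18$ in place of the first $16$ and a further additive term $2\Gamma/(\delta M)$.
In the nontrivial range $\epsilon\le L$, the bound is at most $\epsilon$ for a budget of
\begin{equation}\label{eq:complexity}
M=\fO\Big((\Delta+\delta L)\,d^{\frac{p}{2(p-1)}}L^{\frac{p}{p-1}}\,\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}}\Big)
\end{equation}
iterations, each using two function values. The implied constant depends only on $p$.

For the high-probability guarantee, let $\hat k$ be a round that minimizes the estimated decrease $-\sum_{n\in I_k}\ip{\hat g_n}{\Delta_n}$.
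Finding $\hat k$ takes no further oracle calls.

\begin{theorem}\label{thm:high}
Let Assumptions~\ref{asm:Lip} and~\ref{asm:lower} hold, let $q\in(0,1)$ and $\ell>0$, and put $A=G\ell^{-1/p}(8+\frac{29}{2}\ell)$.
Run Algorithm~\ref{alg} with schedule~(\ref{eq:schedule}) for $C=A$, and with $\tau=G(T/\ell)^{1/p}$.
If $\ell\ge\log(2K/q)$, then with probability at least $1-q$,
\[
\max\left(\frac1K\sum_{k=1}^K\big\|\nabla f(\bar w^k)\big\|_\delta,\ \big\|\nabla f(\bar w^{\hat k})\big\|_\delta\right)
\le\max\left(8\,A^{1-\theta}\Big(\frac{\Gamma}{\delta M}\Big)^{\theta},\ \frac{3A}{M^{\alpha}}\right).
\]
\end{theorem}

The parameters of \citep[Theorem~2]{liuluo} correspond to $\ell=\log(2K/q)$.
The explicit choice $\ell=\log(2M/q)$ is always admissible.
In either case the complexity is (\ref{eq:complexity}) multiplied by $\ell$.

\begin{remark}\label{rem:output}
The bound in \citep[Theorem~2]{liuluo} is larger than ours: it has $4A$ in place of $3A$, and it adds $4\Gamma/(\delta M)+2\sqrt{8\log(6/q)/M}$.
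However, it is asserted for the uniformly sampled point $w_{\rm out}$, while the argument given there controls only the average over the rounds.
The assertion for $w_{\rm out}$ is false (Appendix~\ref{app:counter}).
Theorem~\ref{thm:high} recovers the bound for the average and supplies a single point that satisfies it.
\end{remark}

\subsection{Convergence Analysis}\label{sec:analysis}

Let $h=f_{\delta/2}$ and $\gamma_k=\|\nabla f(\bar w^k)\|_\delta$.
Lemma~\ref{lem:smooth} gives $h(x_0)-\inf h\le\Gamma$.
In the variables $v_n=\Delta_n/D$, $a_n=g_n/\tau$ and $z_n=\hat g_n/\tau$, the update reads
\[
z_n=\Pi_1(a_n),\qquad v_{n+1}=\Pi_1(v_n-z_n).
\]
We write $\BE_n$ for expectation given the samples of iterations $1,\dots,n-1$.
A quantity with index $n$ is \emph{predictable} if these samples determine it.
Both $v_n$ and $x_n$ are predictable.

The first lemma contains all that we use about the oracle.

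\begin{lemma}\label{lem:estimator}
We have $\BE_n[g_n]=\BE_n[\nabla h(w_n)]$ and
$\BE_n\big[\tfrac12\Norm{z_n}^2+\Norm{a_n-z_n}\big]\le\beta\coloneqq2(\sqrt d\,L/\tau)^p$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:smooth}, since $e_n$ and $-e_n$ have the same law.
For the second, condition also on $w_n$ and $\xi_n$, and drop the index $n$.
The function $\phi(y)=F(w+\delta'y;\xi)/\delta'$ is $L(\xi)$-Lipschitz, and $\Norm g=\frac d2|\phi(e)-\phi(-e)|$. We claim that
\begin{equation}\label{eq:moment}
\BE_e\Norm{g}^2\le4dL(\xi)^2.
\end{equation}
For $d\le2$ this follows from $\Norm g\le dL(\xi)$.
For $d\ge3$ we may assume, by mollifying, that $\phi$ is smooth.
Let $e'$ be a uniform unit vector orthogonal to $e$, and let $c(t)=e\cos t+e'\sin t$.
By rotation invariance, $(c(t),\dot c(t))$ has the law of $(e,e')$ for every $t$.
Given $e$, the vector $e'$ has covariance $(I-ee^\top)/(d-1)$.
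Cauchy--Schwarz therefore gives
\[
\BE|\phi(e)-\phi(-e)|^2=\BE\Big(\int_0^\pi\ip{\nabla\phi(c(t))}{\dot c(t)}\,{\rm d}t\Big)^2\le\pi^2\,\BE\ip{\nabla\phi(e)}{e'}^2\le\frac{\pi^2L(\xi)^2}{d-1},
\]
and (\ref{eq:moment}) follows from $\pi^2d/(d-1)\le16$.

Now $\frac12\Norm z^2+\Norm{a-z}$ equals $\frac12\Norm a^2$ if $\Norm a\le1$, and $\Norm a-\frac12$ otherwise.
In both cases it is at most $\min(\frac12\Norm a^2,\Norm a)$.
By (\ref{eq:moment}), its mean over $e$ is at most $2\min(\lambda^2,\lambda)\le2\lambda^p$, where $\lambda=\sqrt d\,L(\xi)/\tau$.
Averaging over $\xi$ and $w$ finishes the proof.
\end{proof}

The next lemma is the key step.
Although $\gamma_k$ is determined only at the end of round $k$, a direction that witnesses it is available beforehand.

\begin{lemma}\label{lem:comparator}
Let $T\ge2$. There are predictable vectors $u_n\in\sB(0,1)$ and $m_n\in\BR^d$, changing at most once within each round, such that
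\[
\ip{\nabla h(w_n)}{u_n}\ge\Norm{m_n}\ge\gamma_k\qquad\text{for all }n\in I_k.
\]
\end{lemma}
\begin{proof}
Shift the indices so that $I_k=\{1,\dots,T\}$.
Give iteration $n$ the anchor $x_j$, where $j=1$ if $n<\lceil T/2\rceil$ and $j=\lceil T/2\rceil$ otherwise.
Then $j\le n\le j+T/2$ and $1\le j\le T-1$, so $2j(T-j)\ge T$.
Every step has length at most $D=\delta/(2T)$, hence
\begin{align*}
\Norm{w_n-x_j}&\le D\max(1,n-j)\le\frac\delta4,\\
\|\bar w^k-x_j\|&\le\frac DT\Big(\sum_{i=1}^{j}i+\sum_{i=1}^{T-j}i\Big)=\frac{D}{2T}\big(T^2+T-2j(T-j)\big)\le\frac\delta4.
\end{align*}
Consider the compact convex set $S={\rm conv}\{\nabla h(y):y\in\sB(x_j,\delta/4)\}$.
The first line gives $\nabla h(w_n)\in S$.
The second line and Lemma~\ref{lem:smooth} give $S\subseteq\partial_\delta f(\bar w^k)$.

Let $m_n$ be the shortest element of $S$, and let $u_n=m_n/\Norm{m_n}$, with $u_n=0$ if $m_n=0$.
These are predictable, because $S$, and with it $m_n$, depends continuously on $x_j$, and $j\le n$.
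The inclusion gives $\Norm{m_n}\ge\gamma_k$.
Minimality gives $\ip{s-m_n}{m_n}\ge0$ for all $s\in S$, and we take $s=\nabla h(w_n)$.
\end{proof}

The rest of the analysis concerns the two bounded scalar sequences
\[
X_n=\tfrac12\Norm{z_n}^2-\ip{z_n}{u_n},\qquad Y_n=-\ip{z_n}{v_n}.
\]

\begin{lemma}\label{lem:round}
Let $T\ge2$. Almost surely, for every round $k$,
\begin{equation}\label{eq:three}
\sum_{n\in I_k}(X_n+Y_n)\ge-4,\qquad
\sum_{n\in I_k}\BE_n[X_n]\le T\beta-\frac{T\gamma_k}{\tau},\qquad
\sum_{n=1}^{KT}\BE_n[Y_n]\le KT\beta+\frac{\Gamma}{D\tau}.
\end{equation}
\end{lemma}
\begin{proof}
Projection onto the unit ball does not increase the distance to $-u_n$, so
\[
\tfrac12\Norm{v_{n+1}+u_n}^2\le\tfrac12\Norm{v_n-z_n+u_n}^2=\tfrac12\Norm{v_n+u_n}^2+X_n+Y_n.
\]
This telescopes over any stretch on which $u_n$ is constant.
A round has at most two such stretches, and $0\le\frac12\Norm{v+u}^2\le2$ for $u,v\in\sB(0,1)$.
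This proves the first inequality.

Since $u_n$, $m_n$ and $v_n$ are predictable, Lemmas~\ref{lem:estimator} and~\ref{lem:comparator} give, for $n\in I_k$,
\begin{align*}
\BE_n[X_n]&\le\beta-\BE_n\ip{a_n}{u_n}\le\beta-\frac{\Norm{m_n}}{\tau}\le\beta-\frac{\gamma_k}{\tau},\\
\BE_n[Y_n]&\le\beta-\BE_n\ip{a_n}{v_n}=\beta-\frac{1}{D\tau}\int_0^1\ip{\nabla h(x_{n-1}+s\Delta_n)}{\Delta_n}\,{\rm d}s=\beta+\frac{h(x_{n-1})-h(x_n)}{D\tau}.
\end{align*}
Summing over $n$ proves the other two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expect}]
Suppose for now that $T\ge2$.
Sum the first inequality of (\ref{eq:three}) over $k$, take expectations, and insert the other two.
After multiplying by $\tau/(KT)$ and using $T\beta\le2$, we obtain
\begin{equation}\label{eq:main}
\BE\big[\Norm{\nabla f(w_{\rm out})}_\delta\big]=\frac1K\sum_{k=1}^K\BE[\gamma_k]\le\frac{2\Gamma}{\delta K}+\frac\tau T(4+2T\beta)\le\frac{2\Gamma}{\delta K}+\frac{8G}{T^\alpha}.
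\end{equation}

It remains to substitute the schedule, which we do for any $C\ge L$ so as to reuse the computation. Put
\[
R=\frac{C}{T_*^\alpha}=\frac{2\Gamma T_*}{\delta M}=2^\theta C^{1-\theta}\Big(\frac{\Gamma}{\delta M}\Big)^\theta,\qquad Q=\frac{C}{M^\alpha}.
\]
If $\max(6R,3Q)<L$, then $T_*>36$ and $M>9$.
In that case $2\le T\le\frac32T_*$, $K\ge M/(2T)$ and $\lfloor M/2\rfloor\ge\frac49M$, so
\begin{equation}\label{eq:substitute}
\frac{2\Gamma}{\delta K}\le3R,\qquad\frac{C}{T^\alpha}\le\max\Big(R,\frac32Q\Big).
\end{equation}
With $C=G$, the right side of (\ref{eq:main}) is then at most $3R+\max(8R,12Q)\le\max(12R,16Q)$.
If instead $\max(6R,3Q)\ge L$, then every $\gamma_k\le L\le\max(12R,16Q)$.
The theorem follows because $12\cdot2^{1/3}<16$.
\end{proof}

Theorem~\ref{thm:high} follows from the same three inequalities, with a Chernoff bound in place of the expectation.
The details are in Appendix~\ref{app:high}.

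\subsection{Nonconvex Smooth Guarantee}
The consequence for smooth objectives drawn in \citep{liuluo}, following \citep{cutkosky2023}, carries over.
If $\nabla f$ is $H$-Lipschitz, then $\partial_\delta f(x)\subseteq\sB(\nabla f(x),H\delta)$.
Taking $\delta=\epsilon/H$ in (\ref{eq:complexity}) gives $\BE\Norm{\nabla f(w_{\rm out})}\le2\epsilon$ after $\fO(d^{\frac{p}{2(p-1)}}\epsilon^{-\frac{3p-2}{p-1}})$ evaluations.

\section{Conclusion}\label{sec:conclusion}
With Goldstein's direction as the comparator, the analysis of ZOCOON reduces to the three scalar inequalities (\ref{eq:three}).
They give the main theorem of \citet{liuluo} and a corrected form of the high-probability theorem, with no loss in the constants.
The oracle enters only through Lemma~\ref{lem:estimator}, so the argument also applies to other unbiased estimators of $\nabla h$ with a bounded $p$th moment.
It does not address whether the dependence on $d$ is optimal for $p<2$.

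\begin{thebibliography}{99}\small

\bibitem[Buzaglo and Kornowski(2026)]{buzaglo2026}
G.~Buzaglo and G.~Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

\bibitem[Clarke(1990)]{clarke1990}
F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

\bibitem[Cutkosky et~al.(2023)]{cutkosky2023}
A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.

\bibitem[Dorn et~al.(2026)]{dorn2026}
Y.~Dorn, O.~Osmanov, T.~Loginov, N.~Tupitsa, D.~Dvinskikh, and A.~Gasnikov. Adaptive two-points zero-order accelerated methods for stochastic convex optimization problems. arXiv:2610.15202, 2026.

\bibitem[Flaxman et~al.(2005)]{flaxman2005}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.

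\bibitem[Freedman(1975)]{freedman1975}
D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3:100--118, 1975.

\bibitem[Ghadimi and Lan(2013)]{ghadimi2013}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23:2341--2368, 2013.

\bibitem[Goldstein(1977)]{goldstein1977}
A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 13:14--22, 1977.

\bibitem[Kornilov et~al.(2023)]{kornilov2023}
N.~Kornilov et~al. Accelerated zeroth-order method for non-smooth stochastic convex optimization problem with infinite variance. In \emph{NeurIPS}, 2023.

\bibitem[Kornowski and Shamir(2024)]{kornowski2024}
G.~Kornowski and O.~Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. \emph{Journal of Machine Learning Research}, 25, 2024.

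\bibitem[Li et~al.(2026)]{li2026}
M.~Li, T.~Tsuchiya, and K.~Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.

\bibitem[Lin et~al.(2022)]{lin2022}
T.~Lin, Z.~Zheng, and M.~I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. In \emph{NeurIPS}, 2022.

\bibitem[Liu et~al.(2024)]{liu2024high}
Langqi Liu, Yibo Wang, and Lijun Zhang. High-probability bound for non-smooth non-convex stochastic optimization with heavy tails. In \emph{ICML}, 2024.

\bibitem[Liu and Luo(2026)]{liuluo}
Zhuanghua Liu and Luo Luo. Zeroth-order nonconvex nonsmooth optimization with heavy-tailed noise. arXiv:2605.24513, 2026.

\bibitem[Liu(2025)]{liu2025online}
Zijian Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv:2508.07473, 2025.

\bibitem[Padmanabhan et~al.(2026)]{padmanabhan2026}
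S.~Padmanabhan, Z.~Song, and Z.~Zhang. A parameter-free anytime algorithm for Goldstein stationarity. arXiv:2612.10233, 2026.

\bibitem[Palmieri et~al.(2026)]{palmieri2026}
A.~Palmieri, F.~Rinaldi, and S.~Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408, 2026.

\bibitem[Pisier(1986)]{pisier1986}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem[Shamir(2017)]{shamir2017}
O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Zhang et~al.(2020)]{zhang2020}
J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.

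\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\newpage
\appendix
\noindent Appendix~\ref{app:support} proves the one tail bound that we use.
Appendix~\ref{app:hp} proves Theorem~\ref{thm:high} and gives the example announced in Remark~\ref{rem:output}.

\section{A Supporting Lemma}\label{app:support}

The following is the classical exponential supermartingale bound, as in \citet{freedman1975}.

\begin{lemma}\label{lem:chernoff}
Let $I$ be a fixed interval of iterations, and let $Z_n\in[-2,2]$ be determined by the samples of iterations $1,\dots,n$.
Then, with probability at least $1-\exp(-\ell)$,
\[
\sum_{n\in I}Z_n\le\sum_{n\in I}\BE_n\big[Z_n+\tfrac12Z_n^2\big]+2\ell.
\]
\end{lemma}
\begin{proof}
Since $\exp(t)\le1+t+t^2$ for $|t|\le1$, we have $\BE_n[\exp(Z_n/2)]\le\exp(\frac12\BE_n[Z_n+\frac12Z_n^2])$.
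Hence $\exp\big(\frac12\sum_{n\in I}(Z_n-\BE_n[Z_n+\frac12Z_n^2])\big)$ has mean at most one, and Markov's inequality applies.
\end{proof}

\section{High-Probability Guarantee}\label{app:hp}

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

Since $\ell^{1/p}\le1+\ell$, we have $A\ge L$.
Define $R$ and $Q$ as in Section~\ref{sec:analysis}, with $C=A$.
As $6\cdot2^{1/3}<8$, it suffices to prove the bound $\max(6R,3Q)$.
This is trivial unless $\max(6R,3Q)<L$, so we may assume $T\ge2$ and (\ref{eq:substitute}).

We have $|X_n|\le\frac32\Norm{z_n}$ and $|Y_n|\le\Norm{z_n}\le1$.
Lemma~\ref{lem:estimator} therefore gives $\BE_n[\frac12X_n^2]\le\frac94\beta$ and $\BE_n[\frac12Y_n^2]\le\beta$.
The choice of $\tau$ gives $T\beta\le2\ell$.
Apply Lemma~\ref{lem:chernoff} to $X_n$ on each round and to $Y_n$ on the whole run, and use (\ref{eq:three}).
With probability at least $1-(K+1)\exp(-\ell)\ge1-q$,
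\[
\sum_{n\in I_k}X_n\le\frac{17}{2}\ell-\frac{T\gamma_k}{\tau}\quad\text{for all }k,
\qquad\text{and}\qquad
\frac1K\sum_{n=1}^{KT}Y_n\le6\ell+\frac{\Gamma}{D\tau K}.
\]
On this event, the first inequality of (\ref{eq:three}) gives
\[
\gamma_k\le\frac\tau T\Big(4+\frac{17}{2}\ell+\sum_{n\in I_k}Y_n\Big)\quad\text{for all }k.
\]
Round $\hat k$ minimizes $\sum_{n\in I_k}Y_n$, and a minimum is at most an average.
Thus both $\gamma_{\hat k}$ and $\frac1K\sum_k\gamma_k$ are at most
\[
\frac{2\Gamma}{\delta K}+\frac\tau T\Big(4+\frac{29}{2}\ell\Big)\le\frac{2\Gamma}{\delta K}+\frac{A}{T^\alpha}\le3R+\max\Big(R,\frac32Q\Big)\le\max(6R,3Q).
\]
This proves the theorem. \qed

\subsection{The Uniformly Sampled Output}\label{app:counter}

Take $d=1$, $p=2$, $F(x;\xi)=\sqrt{1+x^2}$, $L=1$, $x_0=\Delta=2$ and $\delta=\frac12$.
All three assumptions of \citep{liuluo} hold.
Given $M$, let $\ell=\log(4M^2)$, define $A$, $T$, $K$ and $\tau$ as in Theorem~\ref{thm:high}, and put $q=K/(2M^2)$.
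Then $\ell=\log(2K/q)$, so these are the parameters of \citep[Theorem~2]{liuluo}.
Both $A$ and $\log(6/q)$ are $\fO(\log M)$, so the bound asserted there tends to zero as $M\to\infty$.

On the other hand, $\bar w^1\ge x_0-\delta/2=\frac74$ and $f'>\frac12$ on $[\frac54,\infty)$, so $\gamma_1>\frac12$.
The uniformly sampled output is $\bar w^1$ with probability at least $1/K>q$.
For large $M$, that output therefore violates the bound with probability greater than $q$.

\end{document}
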